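# Rate of Model Collapse in Softmax Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model that is repeatedly retrained on its own output loses its rare content and eventually all of its diversity. The speed of this *model collapse* is known for unigram models, where word frequencies are martingales. That property is lost when contexts share parameters. We determine the rate of collapse under maximum likelihood for every autoregressive softmax model with fixed features on texts of bounded length. This class contains Markov models of every order and neural networks whose output layer is retrained. We show that rare content is forgotten according to the unigram law, with the same constant, whatever the features. We also show that, with $n$ texts per generation, the model collapses to a single text in $\Theta(n)$ generations, and we identify the limit law of the collapse time. The constant in this second rate is not universal. For globally normalized models it is at most twice the initial entropy, while for a two-parameter autoregressive model it can be exponential in a power of the text length.

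## 1 Introduction

Text written by language models now enters the corpora on which their successors are trained. Shumailov et al. (2024) isolated this feedback in a simple procedure, where each model sees only samples from the previous one. They observed that the tails of the distribution disappear first and that the whole distribution degenerates later. For a family $\mathcal M$ of distributions and maximum likelihood (ML) training, the procedure is

$$
\begin{aligned}
\mathcal D_{k+1}&=(X_{k+1,1},\dots,X_{k+1,n})\sim\text{iid }P_k &&\text{(sample)},\\
P_{k+1}&\in\arg\max_{P\in\mathcal M}\ \prod_{i=1}^n P(X_{k+1,i}) &&\text{(train)}.
\end{aligned}\tag{1}
$$

Suresh, Thangaraj and Khandavally (2025) asked how fast this happens. For the unigram model under Poisson sampling, they proved that a word of initial count $\lambda$ survives $k$ generations with probability $1-e^{-\lambda g_k}$, where

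$$g_1=1,\qquad g_{k+1}=1-e^{-g_k}.\tag{2}$$

Their experiments suggested that the formula also describes higher-order Markov models, and they raised the prospect that complex language models forget just as slowly under ML training.

A unigram model reproduces the frequencies of its corpus, and a general language model does not. It is fitted on the contexts in the corpus, but it generates from contexts of its own making, and one parameter can affect all of them. The fitted probabilities are therefore biased. The bias has order $1/n$ per generation, so over $n$ generations it matters as much as the sampling noise. Moreover, collapse takes place where the parameters diverge and the Fisher information degenerates, so the usual asymptotics of ML do not apply. Our goal is to find the rate of collapse in this setting.

### 1.1 Our contributions

We study autoregressive models whose logits are affine in the trained parameters. The features may be arbitrary functions of the whole context.

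- **The unigram law of forgetting is universal.** If the rare texts have expected count $\lambda$, they survive $k$ generations with probability $1-e^{-\lambda g_k}+o(1)$. The error vanishes as they become rare, uniformly in $k$ and $n$ (Theorem 1).
- **Every such model collapses in linear time.** The time $T$ at which only one text remains satisfies $\Pr(T>k)\le 2e^{-k/(Cn)}$ from every starting point (Theorem 2). The rescaled training process converges to an explicit diffusion, and $T/n$ converges in law to its absorption time (Theorem 3). In particular, $\mathbb E T=(c+o(1))n$.
- **The constant depends on the architecture.** For globally normalized models with $d$ parameters and initial entropy $H$, an exact identity gives $2H/d\le c\le 2H$ (Theorem 4). For an autoregressive model with two parameters and binary texts of length at most $L$, the constant can be $\exp(\Omega(L^{1/22}))$ (Theorem 5).

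### 1.2 Related works

The closest results are those of Suresh et al. (2025) and of Seddik et al. (2024), who bound the time to total collapse when each context has its own frequency table. Borkar (2025) proves collapse on general sample spaces by a martingale argument, assuming that the fit is exact, and leaves rates open. Riis (2026) identifies the unigram recursion with the Wright–Fisher chain and describes the fixed points of higher-order Markov models at infinite sample size. Dey and Donoho (2024) and Barzilai and Shamir (2025) treat general parametric models with accumulating data, near a parameter of positive Fisher information. We know of no earlier rate of collapse for general autoregressive softmax models with shared parameters. Appendix A gives the sources of the tools we use.

Section 2 sets up the problem, Sections 3 and 4 state the results, and the appendices contain the proofs.

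## 2 Problem setting

### 2.1 Softmax language models

The set $\mathcal X$ of *texts* is the set of leaves of a finite rooted tree. Internal nodes are *contexts*, and the children of a context are its extensions by one token. Let $\mathcal E$ be the set of non-root nodes, and let $c(e)$ be the parent of $e\in\mathcal E$. We write $e\preceq x$ if $e$ is a prefix of $x$. For a distribution $P$ on $\mathcal X$ and a node $v$, $P(v)$ is the probability that the text begins with $v$. Distances between distributions are in $\ell^1$.

Fix features $\phi_e\in\mathbb R^d$ and offsets $b_e\in\mathbb R$. The model is

$$
p_\theta(e)=\frac{\exp(b_e+\langle\theta,\phi_e\rangle)}{\sum_{e':\,c(e')=c(e)}\exp(b_{e'}+\langle\theta,\phi_{e'}\rangle)},\qquad P_\theta(x)=\prod_{e\preceq x}p_\theta(e).\tag{3}
$$

Our only assumption is that **siblings have distinct feature vectors**. Without it, the odds between two continuations could never be trained. It holds whenever each token has a trainable output bias. Examples of (3) include Markov models of any order, log-linear language models, and a transformer with a frozen body and a trainable output layer.

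### 2.2 Model collapse in recursive training

Let $\mathcal M$ be the closure of $\{P_\theta:\theta\in\mathbb R^d\}$. Taking the closure ensures that an ML estimate exists. For the unigram model, it amounts to giving unseen words probability zero.

A *recursive training process* is any process that obeys (1) and starts at some $P_0\in\mathcal M$. Ties may be broken by any measurable rule, which may be randomized and may depend on the past. For example, any back-off rule for the unseen contexts of a Markov model is allowed.

**Definition 1.** The *collapse time* $T$ is the first $k$ for which $P_k$ is a point mass. For $S\subseteq\mathcal X$, the *forgetting time* $\tau_S$ is the first $k\ge1$ for which every text of $\mathcal D_k$ lies in $S$.

Point masses are absorbing. If $S$ is the support of some element of $\mathcal M$, let $\mathcal M_S$ be the set of elements with support exactly $S$. By Lemma 1 below, $\mathcal M_S$ is the model (3) on the subtree spanned by $S$. Let $d_S$ be its number of identifiable parameters.

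## 3 Rates for softmax language models

### 3.1 Time to forget

Suppose that $P_0$ is close to a model $Q$ with support $S$. We call the texts outside $S$ *rare*. For example, if $Q$ is obtained by sending the output bias of a word to $-\infty$, the rare texts are those that contain the word. In general, the rare texts need not have a feature of their own.

**Theorem 1.** Let $Q\in\mathcal M$ have support $S$, and let $\eta>0$. There is $r>0$ such that, for every $n\ge1$ and every recursive training process with $\|P_0-Q\|\le r$,

$$
\sup_{k\ge1}\Big|\Pr(\tau_S>k)-\big(1-e^{-\lambda g_k}\big)\Big|\le\eta,\qquad\text{where }\lambda=nP_0(S^c).
$$

If also $n\ge1/r$, then with probability at least $1-\eta$ the model $P_{\tau_S}$ has support exactly $S$.

Since $1/g_{k+1}-1/g_k\to1/2$, we have $kg_k\to2$. For large $\lambda$, the median time to forget is therefore about $2\lambda/\log2$. The features do not appear in this law. Note that $\lambda$ counts texts, so repeating a rare word within a text does not prolong its life.

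The proof has two main steps. First, we show that the bias of ML is $O(1/n)$ uniformly over $\mathcal M$, including its boundary. This alone is not enough, since in the diffusion limit an upward drift of $1/(2n)$ per generation would keep the rare mass $\varepsilon$ away from zero. Second, we use the fact that training can rescale the logits of the rare continuations without changing the common ones. Stationarity in that direction conserves an entropy-like quantity of size $\varepsilon\log(1/\varepsilon)$, up to $O(1/n)$ in expectation. Dividing by the logarithm gives a corrected rare mass whose drift is $o(1/n)$.

### 3.2 Time to total collapse

**Theorem 2.** There is a constant $C$, depending only on the model, such that every recursive training process satisfies

$$\Pr(T>k)\le2\exp\Big(-\frac{k}{Cn}\Big)\qquad\text{for all }n,k\ge1.$$

To describe the exact rate, use identifiable coordinates $\theta\in\mathbb R^{d_S}$ on $\mathcal M_S$. Let $\ell=\log P_\theta(x)$, with subscripts denoting derivatives in $\theta$, and let $(I^{ij})$ be the inverse of the Fisher information $I$. Consider

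$$
d\theta_t=\beta(\theta_t)\,dt+I(\theta_t)^{-1/2}\,dW_t,\qquad 
\beta^s=\sum_{r,i,j}I^{sr}I^{ij}\,\mathbb E_\theta\big[\ell_{ri}\ell_j+\tfrac12\ell_{rij}\big].\tag{4}
$$

Define a process $(Q_t)$ in $\mathcal M$ as follows. Start at $Q\in\mathcal M_S$ and run (4) until $\theta_t$ escapes to infinity. We will show that this happens in finite time, and that the distribution on texts then converges to one with smaller support. Restart (4) on that support, and continue until a point mass is reached, at time $T_*$.

**Theorem 3.** The process $(Q_t)$ is well defined and continuous. If $n\to\infty$ and $P_0\to Q$, then under any tie-breaking rules

$$\big((P_{\lfloor nt\rfloor})_{t\ge0},\ T/n\big)\Longrightarrow\big((Q_t)_{t\ge0},\ T_*\big),$$

and all moments of $T/n$ converge. In particular,

$$\mathbb ET=(c(Q)+o(1))\,n,\qquad c(Q)=\mathbb ET_*<\infty,$$

and $c(Q)>0$ unless $Q$ is a point mass.

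The theorem applies when $P_0$ is fitted to $n$ human texts from any distribution of full support, even one outside the model. In that case $P_0$ converges almost surely, by Lemma 1.

## 4 Applications

### 4.1 Globally normalized models

A tree of depth one with $b=0$ gives the models $P_\theta(x)\propto e^{\langle\theta,\phi_x\rangle}$. These include Markov random fields and whole-sentence maximum entropy models. Write $H$ for entropy in nats and $d(P)=d_{\operatorname{supp}P}$.

**Theorem 4.** For every globally normalized model,

$$\mathbb E\int_0^{T_*}d(Q_t)\,dt=2H(Q).$$

Consequently $2H(Q)/d\le c(Q)\le2H(Q)$.

Thus each surviving parameter costs, in the limit, $1/(2n)$ nats of entropy per generation. On binary texts of length at most $L$, every such model has $c(Q)\le2L\log2$.

### 4.2 An autoregressive model that resists collapse

No comparable bound holds for autoregressive models.

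**Theorem 5.** There is an absolute constant $c_0>0$ such that, for every sufficiently large $L$, some model (3) on binary texts of length at most $L$ has the following properties. It has $d=2$, $b=0$ and features in $\{0,\pm1\}^2$, and its distribution $Q$ at $\theta=0$ satisfies

$$c(Q)\ge\exp(c_0L^{1/22}).$$

The model tosses two coins and spends more of each text on whichever coin looked more biased at the start of that text. The bias of ML then acts as a restoring force, although no human data is ever added.

## 5 Discussion

The order $n$ of the collapse time and the exact law of forgetting extend from the unigram model to all softmax language models with fixed features. The constant in the collapse time does not, and Theorem 5 shows that it has no polynomial bound in the text length and the number of parameters.

Our results concern exact ML for a fixed model, and the constants $r$ and $C$ depend on that model. They do not cover a model that grows with $n$, or features that are retrained along with the output layer. Theorem 1 also treats the rare texts as one group. The joint fate of several interacting rare words is another natural question.

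## Appendix A. Related work and tools

The link between iterated learning and genetic drift appears in Reali and Griffiths (2010). The Bernoulli case of Theorem 4 is the classical formula for the Wright–Fisher absorption time (see Kimura and Ohta, 1969). The drift in (4) is the ML bias of Cox and Snell (1968). Braverman et al. (2020) use temperature-like tilts to calibrate the entropy of a language model, and Lemma 3 localizes that idea to the rare texts. Lemma 4 uses a Lyapunov function in the manner of Lamperti (1960). Theorem 5 exploits the bias of adaptively collected samples, studied for bandits by Nie et al. (2018).

We use two published results. The first is also attributed to Dikin.

**Fact 1** (Stewart, 1989; Todd, 1990). If $\Phi$ has full column rank, the matrices $D\Phi(\Phi^\top D\Phi)^{-1}\Phi^\top$ are bounded uniformly over positive diagonal matrices $D$.

**Fact 2** (Ethier and Kurtz, 1986, Theorem 7.4.1, in localized form). Let $\beta$ and $a$ be smooth on an open set $O\subseteq\mathbb R^d$, with $a$ positive definite. As $h\to0$, consider adapted sequences whose starting points converge in probability to $y\in O$. Suppose that, uniformly while the sequence is in any given compact subset of $O$, its next increment has conditional mean $h\beta+o(h)$, second-moment matrix $ha+o(h)$ and fourth moment $o(h)$. Count each step as time $h$, and take an open ball that contains $y$ and has closure in $O$. Then the sequence stopped on leaving the ball converges in law, jointly with its exit time, to the stopped diffusion with coefficients $(\beta,a)$.

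It suffices that the hypotheses hold up to a stopping time that tends to infinity in probability on this clock. The exit times converge because a nondegenerate diffusion crosses a sphere as soon as it touches it.

## Appendix B. Analysis of one generation

Let $\mathcal K$ be the closure of $\{p_\theta\}$ in $[0,1]^{\mathcal E}$. By compactness, each $P\in\mathcal M$ is induced by some $p\in\mathcal K$, so that $P(e)=P(c(e))p_e$. Define the linear space

$$\mathcal L=\big\{(\langle\theta,\phi_e\rangle+\gamma_{c(e)})_{e\in\mathcal E}:\ \theta\in\mathbb R^d,\ \gamma_c\in\mathbb R\big\}.$$

We have $\log p_\theta-b\in\mathcal L$, and the restriction of $\mathcal L$ to any set of coordinates is closed. Hence, for each $p\in\mathcal K$,

$$\log p-b\ \text{ agrees on }\{e:p_e>0\}\text{ with an element of }\mathcal L.\tag{5}$$

For each $B\subseteq\mathcal E$, fix a linear map $J_B:\mathbb R^B\to\mathcal L$ such that $(J_Bw)|_B=w$ whenever $w\in\mathcal L|_B$. There are finitely many sets $B$, so these maps are uniformly bounded.

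For $u\in\mathcal L$, multiplying $p_e$ by $e^{su_e}$ and renormalizing over siblings preserves $\mathcal K$. Let $\hat p\in\mathcal K$ induce an ML estimate, and let $N_v$ count the texts of the corpus that begin with $v$. Differentiating the log-likelihood at $s=0$ gives the score equation

$$\sum_{e}\big(N_e-N_{c(e)}\hat p_e\big)u_e=0\qquad\text{for all }u\in\mathcal L.\tag{6}$$

Terms with $\hat p_e=0$ vanish, since then $N_e=0$.

**Lemma 1.** Let $S$ be the support of an element of $\mathcal M$, and let $\mathcal E_S$ be the set of non-root prefixes of texts in $S$.

(a) $\mathcal M_S$ is the model (3) on the subtree spanned by $S$. It is diffeomorphic to $\mathbb R^{d_S}$ and has positive definite Fisher information. Also, $d_S=0$ if and only if $|S|=1$.

(b) If the empirical distribution $\tilde P$ has support exactly $S$, the ML estimate over $\mathcal M$ is unique and lies in $\mathcal M_S$. It equals $\pi_S(\tilde P)$ for a smooth map $\pi_S$ that fixes every point of $\mathcal M_S$.

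(c) The closure of $\mathcal M_S$ contains a point mass.

*Proof.* By (5), every element of $\mathcal M_S$ has the form (3) on the subtree. Tilting one such element produces all values of $\theta$.

Restrict $\theta$ to the span of the differences $\phi_e-\phi_{e'}$ between siblings in $\mathcal E_S$. This span has dimension $d_S$, which is zero exactly when the subtree has no branching. For $\tilde P$ with support $S$, the log-likelihood on this span has negative definite Hessian and tends to $-\infty$ at infinity. Its unique maximizer is smooth in $\tilde P$ by the implicit function theorem. This defines $\pi_S$, which fixes $\mathcal M_S$ by Gibbs' inequality. In particular $\theta$ is a smooth function of $P\in\mathcal M_S$, and (a) follows.

For (b), any ML estimate $\hat p$ is positive on $\mathcal E_S$. Renormalize it over the siblings in $\mathcal E_S$. By (5) and (a), the result lies in $\mathcal M_S$. Every context of the subtree occurs in the corpus, so this strictly increases the likelihood unless the estimate was already in $\mathcal M_S$.

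For (c), send $\theta$ to infinity in a direction orthogonal to none of the sibling differences. ∎

Now fix $P\in\mathcal M$, induced by $p$, and draw $n$ texts from it. Let $\tilde P$ be their empirical distribution and let $\hat P$ be any ML estimate, induced by $\hat p$. Put

$$m=nP,\qquad N=n\tilde P,\qquad M=n\hat P,\qquad Z=1+n\,\mathrm{KL}(\tilde P\|P).$$

We evaluate $m,N,M$ on nodes and on sets of texts. Constants, including those in $O(\cdot)$, do not depend on $n$, $P$, the sample or the tie-breaking rule.

Let $\psi(a,b)=a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. Since $\hat P$ has at least the likelihood of $P$,

$$\sum_x\psi(N_x,M_x)\le\sum_x\psi(N_x,m_x)=Z-1.\tag{7}$$

The Chernoff bound gives $\Pr(\psi(N_x,m_x)\ge t)\le2e^{-t}$, so **every moment of $Z$ is bounded by a constant**.

For any set $A$ of texts, (7) and the triangle inequality give $|\sqrt{N_A}-\sqrt{m_A}|\le\sqrt Z$ and $|\sqrt{M_A}-\sqrt{m_A}|\le2\sqrt Z$. Therefore

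$$\Delta_A:=|N_A-m_A|+|M_A-m_A|\le C\min\big\{\sqrt{m_AZ}+Z,\ \sqrt{nZ}\big\}.\tag{8}$$

For $c=c(e)$, we have

$$\sqrt{m_c}\,(\sqrt{\hat p_e}-\sqrt{p_e})=(\sqrt{m_c}-\sqrt{M_c})\sqrt{\hat p_e}+\sqrt{M_e}-\sqrt{m_e}.$$

It follows that

$$\sqrt{m_c}\,\big|\sqrt{\hat p_e}-\sqrt{p_e}\big|\le4\sqrt Z,\qquad\Delta_c\,\big|\sqrt{\hat p_e}-\sqrt{p_e}\big|\le CZ.\tag{9}$$

**Lemma 2 (uniform bias).** For all $n\ge1$ and $P\in\mathcal M$,

$$\|\mathbb E\hat P-P\|\le C/n,\qquad\mathbb E\|\hat P-P\|^2\le C/n.$$

*Proof.* The second bound follows from (8). For the first, let $y_e=m_{c(e)}(\hat p_e-p_e)$ and consider the random set $B=\{e:m_e\ge64Z\}$.

For $e\in B$, (9) gives $|\sqrt{\hat p_e/p_e}-1|\le4\sqrt{Z/m_e}\le1/2$. Thus $w_e=\log(\hat p_e/p_e)$ is bounded and is $O(\sqrt{Z/m_e})$, and

$$y_e=m_e(e^{w_e}-1)=m_ew_e+O(Z).$$

By (5), $w\in\mathcal L|_B$. Its extension $u=J_Bw\in\mathcal L$ is bounded by a constant.

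For $e\notin B$, (9) gives $m_{c(e)}\hat p_e\le144Z$, so both $y_e$ and $m_eu_e$ are $O(Z)$. With the deterministic matrix $D=\operatorname{diag}(1+m_e)$, we conclude that

$$y=Du+O(Z).$$

Let $\xi_e=N_e-N_{c(e)}p_e$, which has mean zero. By (9), with $c=c(e)$,

$$N_e-N_c\hat p_e=\xi_e-y_e-(N_c-m_c)(\hat p_e-p_e)=\xi_e-(Du)_e+O(Z).$$

Let the columns of $\Phi$ be a basis of $\mathcal L$, and apply $\Pi=D\Phi(\Phi^\top D\Phi)^{-1}\Phi^\top$ to this vector identity. It annihilates the left side by (6), it fixes $Du$, and it is bounded by Fact 1. Hence $y=\Pi\xi+O(Z)$.

Finally, by (9) again,

$$M_e-m_e=(M_c-m_c)p_e+y_e+(M_c-m_c)(\hat p_e-p_e)=(M_c-m_c)p_e+y_e+O(Z).$$

At the root $M=m$. By induction on depth, each $M_e-m_e$ is a deterministic linear function of $\xi$ plus $O(Z)$. Its expectation is therefore $O(1)$. ∎

Doob's decomposition and maximal inequality now give, for every recursive training process,

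$$\Pr\Big(\max_{j\le k}\|P_j-P_0\|>r\Big)\le\frac{Ck}{nr^2}.\tag{10}$$

## Appendix C. Forgetting: Proof of Theorem 1

Fix $Q\in\mathcal M$ with support $S$. Constants may now depend on $Q$. Write $\tau=\tau_S$, $\varepsilon=\varepsilon(P)=P(S^c)$ and

$$\mathcal U=\{P\in\mathcal M:\ P(x)\ge Q(x)/2\text{ for all }x\in S\}.$$

In one generation from $P$, let $\mu=n\varepsilon$, $N_*=N_{S^c}\sim\mathrm{Bin}(n,\varepsilon)$ and $M_*=M_{S^c}$. For a random variable, $\|\cdot\|_q$ is its $L^q$ norm.

### C.1 A corrected rare mass

**Lemma 3.** There are a constant $K\ge1$ and a function $G:\mathcal M\to[0,\infty)$ such that, with $\omega=K+\log(1/\varepsilon)$,

$$|G(P)-\varepsilon|\le\varepsilon\min\{1/2,\ C/\omega\}.\tag{11}$$

Moreover, fix $\mu_0>0$. For $P\in\mathcal U$ with $\mu\ge\mu_0$,

$$nG(\hat P)-nG(P)=N_*-\mu+\frac{\rho}{\omega},\qquad|\mathbb E\rho|\le C,\quad\|\rho\|_4\le C\sqrt\mu,\tag{12}$$

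where $C$ may depend on $\mu_0$.

*Proof.* **Step 1: an entropy for the rare texts.** Call a distribution *central* if it is at least $Q/4$ on $S$. For central $P$, define

$$z(P)=b+J_{\mathcal E_S}\Big(\log\frac{P(e)}{P(c(e))}-b_e\Big)_{e\in\mathcal E_S}.$$

Using a smooth cutoff, extend $z$ to a smooth function on the whole simplex. Put $R_x(P)=\sum_{e\preceq x}z_e(P)$ and

$$F(P)=\sum_{x\notin S}P(x)\big(R_x(P)-\log P(x)\big)=\varepsilon\log(1/\varepsilon)+O(\varepsilon).\tag{13}$$

If $P\in\mathcal M$ is central, then (5) gives $z_e(P)=\log p_e$ on $\mathcal E_S$. So $R_x(P)=\log P(x)$ on $S$, and

$$F(P)=\sum_cP(c)h_c,\qquad h_c=\sum_{e:\,c(e)=c}p_e\big(z_e(P)-\log p_e\big).\tag{14}$$

The numbers $h_c$ are bounded by a constant.

**Step 2: its change in one generation.** Define

$$
\begin{aligned}
Y&=\sum_{x\notin S}N_x\big(R_x(P)-\log P(x)\big),\\
\Lambda&=\sum_{x\notin S}P(x)\,\nabla R_x(P)\cdot(M-m)-(M_*-\mu)+\sum_c(M_c-N_c)h_c.
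\end{aligned}
$$

We claim that

$$nF(\hat P)=Y+\Lambda+O(Z).\tag{15}$$

If $\hat P$ is not central, then $n=O(Z)$ by (8). The terms $nF(\hat P)$ and $\Lambda$ are $O(n)$. Also $Y=O(n+Z)$, because $-\sum_xN_x\log P(x)=Z-1+nH(\tilde P)$. So (15) holds in this case.

If $\hat P$ is central, then $z(\hat P)-\log\hat p$ agrees on $\{\hat p_e>0\}$ with an element of $\mathcal L$. Insert that element in (6), and use (14) for $\hat P$, with $\hat h_c$ defined accordingly. This gives the exact identity

$$nF(\hat P)=\sum_{x\notin S}N_x\big(R_x(\hat P)-\log\hat P(x)\big)+\sum_c(M_c-N_c)\hat h_c.$$

Claim (15) now follows from three estimates.

- By (8), $\|\hat P-P\|=O(\sqrt{Z/n})$ and $N_x-m_x=O(\sqrt{nZ})$. Taylor's theorem gives
$$N_x\big(R_x(\hat P)-R_x(P)\big)=P(x)\,\nabla R_x(P)\cdot(M-m)+O(Z).$$
- By (7),
$$N_x\log\frac{P(x)}{\hat P(x)}=\psi(N_x,M_x)-\psi(N_x,m_x)-(M_x-m_x)=-(M_x-m_x)+O(Z).$$
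- The function $s\mapsto s^2\log s^2$ is Lipschitz on $[0,1]$, so
$$|\hat h_c-h_c|\le C\sum_{e:\,c(e)=c}\big|\sqrt{\hat p_e}-\sqrt{p_e}\big|+C\|\hat P-P\|.$$
By (8) and (9), $(M_c-N_c)(\hat h_c-h_c)=O(Z)$.

**Step 3: the remainders.** Call a random variable *small* if its mean is $O(1)$ and its $L^4$ norm is $O(\sqrt\mu)$. Since $\mu\ge\mu_0$, every $O(Z)$ term is small. So is $M_*-N_*$, by Lemma 2 and (8).

Lemma 2 gives $\mathbb E\Lambda=O(1)$. We check that $|\Lambda|\le C(\sqrt{\mu Z}+Z)$. Its first term is $O(\varepsilon\sqrt{nZ})=O(\sqrt{\mu Z})$, and its second is covered by (8). In the third, if $c$ is not a prefix of a text in $S$, then $m_c\le\mu$ and (8) applies. Otherwise, only children $e\notin\mathcal E_S$ contribute to $h_c$, and they have $p_e\le C\varepsilon$. Then $|h_c|\le C\sqrt\varepsilon$, while $|M_c-N_c|\le C\sqrt{nZ}$. Thus $\Lambda$ is small.

Next,

$$Y-nF(P)=(N_*-\mu)\log\frac1\varepsilon+\sum_{x\notin S:\,m_x>0}(N_x-m_x)\Big(R_x(P)+\log\frac{\mu}{m_x}\Big).$$

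The last sum has mean zero. It is small because $\mathbb E(N_x-m_x)^4\le3m_x^2+m_x$ and $s(1+\log(1/s))^4$ is bounded on $(0,1]$.

Put $\bar F=F+K\varepsilon$. For any fixed $K$, we have shown that

$$n\bar F(\hat P)-n\bar F(P)=\omega\,(N_*-\mu)+\rho_1,\qquad\rho_1\text{ small}.\tag{16}$$

**Step 4: dividing by the logarithm.** Let $G=\bar F/\omega$, with $G=0$ when $\varepsilon=0$. By (13), the bound (11) holds once $K$ is large.

Write $X=nG(P)$, $\hat X=nG(\hat P)$ and $s=(M_*-\mu)/\mu$. Since $\omega(P)-\omega(\hat P)=\log(1+s)$, equation (16) gives the identity in (12) with

$$\rho=\rho_1+\hat X\log(1+s),$$

where the last term is zero if $M_*=0$. We have $\hat X\le2\mu(1+s)$ and $(1+s)|\log(1+s)-s|\le s^2$. Therefore

$$\hat X\log(1+s)=\hat Xs+O(\mu s^2).$$

By (8), $\|s\|_q\le C_q\mu^{-1/2}$ for every $q$. This yields $\|\rho\|_4\le C\sqrt\mu$, and hence $\|\hat X-X\|_4\le C\sqrt\mu$. Finally, $\mathbb Es=O(1/\mu)$ by Lemma 2, so

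$$\mathbb E\big[\hat X\log(1+s)\big]=X\,\mathbb Es+\mathbb E\big[(\hat X-X)s\big]+O(1)=O(1).\qquad∎$$

### C.2 Extinction of the rare texts

**Lemma 4.** There is $r>0$ such that, if $\|P_0-Q\|\le r$, then for all $n,k\ge1$,

$$\Pr(\tau>k)\le C\sqrt{\frac{n\varepsilon(P_0)+1}{k}}+\frac{Ck}{n}.$$

*Proof.* Take $r$ so small that the ball $\mathcal U'$ of radius $2r$ about $Q$ in $\mathcal M$ lies in $\mathcal U$ and has $\varepsilon\le1/2$. Consider a step from $P\in\mathcal U'$, with $X=nG(P)$ and $\hat X=nG(\hat P)$.

Suppose first that $X\ge K_1\ge2$, so that $\mu\ge1$. After decreasing $r$, Lemma 3 gives

$$|\mathbb E(\hat X-X)|\le C/\omega,\qquad\mathbb E(\hat X-X)^2\ge\mu/2\ge X/3,\qquad\mathbb E|\hat X-X|^3\le CX^{3/2}.$$

Apply $\sqrt{1+s}\le1+s/2-s^2/8+s^3/16$, valid for $s\ge-1$, with $s=(\hat X-X)/(X+1)$. For $r$ small and $K_1$ large,

$$\mathbb E\sqrt{\hat X+1}-\sqrt{X+1}\le\frac{C/\omega-1/48+C/\sqrt{K_1}}{\sqrt{X+1}}\le-\frac1{100\sqrt{X+1}}.$$

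If instead $X<K_1$, then $\mathbb E\sqrt{\hat X+1}$ is bounded, by (11) and Lemma 2. In this case the next corpus lies in $S$ with probability $(1-\varepsilon)^n\ge e^{-4K_1}$.

Let $X_j=nG(P_j)$ and $V_j=(\sqrt{X_j+1}+K_2)\mathbf 1\{\tau>j\}$. For $K_2$ large, both cases show that the conditional drift of $V_j$ is at most $-1/(100\sqrt{X_j+1})$ whenever $\tau>j$ and $P_j\in\mathcal U'$.

Let $\sigma$ be the first $j$ at which $j=\tau$, or $P_j\notin\mathcal U'$, or $X_j>k$. Optional stopping gives

$$\mathbb E\sigma\le100V_0\sqrt{k+1},\qquad\Pr(\sigma<\tau,\ X_\sigma>k)\le V_0/\sqrt{k+1}.$$

Markov's inequality bounds $\Pr(\sigma>k)$, and (10) bounds the probability of leaving $\mathcal U'$ by time $k$. Adding the three bounds proves the lemma. ∎

**Lemma 5.** If $n\to\infty$ and $P_0\to Q$, then $\tau/n\to0$ and $\max_{j\le\tau}\|P_j-Q\|\to0$ in probability, and $\Pr(P_\tau\in\mathcal M_S)\to1$.

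*Proof.* Choose $k$ with $n\varepsilon(P_0)+1\ll k\ll n$. Lemma 4 and (10) give the first two claims. A corpus drawn from a model in $\mathcal U$ misses some text of $S$ with probability exponentially small in $n$. So, with probability tending to one, $\mathcal D_\tau$ has support exactly $S$. Now apply Lemma 1(b). ∎

### C.3 The law of the forgetting time

*Proof of Theorem 1.* The last assertion follows from Lemma 5. For the first, take any sequence of processes with $P_0\to Q$. It suffices to show that the supremum tends to zero along a subsequence. We may therefore assume that $\lambda\to\lambda_\infty\in[0,\infty]$. If $\lambda_\infty>0$, then necessarily $n\to\infty$.

*Case $\lambda_\infty=0$.* Both $\Pr(\tau>k)$ and $1-e^{-\lambda g_k}$ are at most $\lambda$.

*Case $0<\lambda_\infty<\infty$.* Consider one step from models $P\to Q$ with $\mu\to\mu_\infty\in(0,\infty)$. Then $N_*\Rightarrow\mathrm{Poisson}(\mu_\infty)$, $\hat P\to Q$ in probability, and $\omega\to\infty$. By (11) and (12), $M_*-N_*\to0$ in probability.

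By induction, the numbers of rare texts in successive corpora, stopped at zero, converge in law to the chain $\Lambda_{k+1}\sim\mathrm{Poisson}(\Lambda_k)$ with $\Lambda_0=\lambda_\infty$. As in Suresh et al. (2025), iterating $\mathbb E[e^{-g\Lambda_{k+1}}\mid\Lambda_k]=e^{-(1-e^{-g})\Lambda_k}$ gives $\Pr(\Lambda_k=0)=e^{-\lambda_\infty g_k}$. This tends to one as $k\to\infty$, so the distribution functions of $\tau$ converge uniformly in $k$.

*Case $\lambda_\infty=\infty$.* Let $\bar X_k=nG(P_k)/\lambda$ and $h=1/\lambda$. Since $\lambda=o(n)$, (10) shows that $P_k$ stays within $o(1)$ of $Q$ for $O(\lambda)$ steps, with probability tending to one.

While $\bar X_k$ lies in a compact subset of $(0,\infty)$, we have $\varepsilon\to0$ and $\omega\to\infty$. By Lemma 3, its increments have mean $o(h)$, second moment $h\bar X_k+o(h)$ and fourth moment $O(h^2)$. Fix $a\in(0,1)$. By Fact 2, up to its exit from $(a,1/a)$ the process converges to

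$$d\bar X_t=\sqrt{\bar X_t}\,dW_t,\qquad\bar X_0=1.$$

This diffusion hits zero at a time $\sigma_0$ with $\Pr(\sigma_0\le t)=e^{-2/t}$ (Feller, 1951). It leaves $(a,1/a)$ at the upper end with probability at most $a$, and its exit time increases to $\sigma_0$ as $a\to0$.

Before the exit, each corpus lies in $S$ with probability at most $e^{-a\lambda/2}$. So $\tau$ exceeds the exit time with probability tending to one. After an exit at the lower end, Lemma 4 shows that $\tau$ follows within $\lceil\sqrt a\,\lambda\rceil$ steps, except with probability $Ca^{1/4}+o(1)$.

Letting $a\to0$ gives $\tau/\lambda\Rightarrow\sigma_0$. The limiting distribution function is continuous, so $\sup_k|\Pr(\tau\le k)-e^{-2\lambda/k}|\to0$. Finally, $\sup_k|e^{-2\lambda/k}-e^{-\lambda g_k}|\to0$ as $\lambda\to\infty$, because $kg_k\to2$. ∎

## Appendix D. Total collapse: Proofs of Theorems 2 and 3

**Lemma 6.** Let $n\to\infty$ and $P_0\to Q\in\mathcal M_S$, with $|S|>1$. Take an open ball in $\mathbb R^{d_S}$ that contains the parameter of $Q$. Stop the training process when it first leaves the corresponding subset of $\mathcal M_S$ after time $\tau_S$. On the time scale $n$, it converges in law, jointly with the stopping time, to the diffusion (4) stopped on leaving the ball.

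*Proof.* By Lemma 5, we may start at time $\tau_S$, in $\mathcal M_S$. For $P$ in a compact subset of $\mathcal M_S$, the empirical distribution lies in a fixed compact convex subset of the open simplex over $S$, except with probability exponentially small in $n$. These exceptions can be discarded over $O(n)$ steps. Otherwise $\hat P=\pi_S(\tilde P)$, by Lemma 1.

Let $\theta_x(s)$ be the parameter of $\pi_S(P+s(\delta_x-P))$, and let $\theta_x',\theta_x''$ be its derivatives at $s=0$. By Taylor's theorem, the parameter increment has fourth moment $O(n^{-2})$. Up to $O(n^{-3/2})$, its mean and second-moment matrix are

$$\frac1{2n}\mathbb E_{x\sim P}[\theta_x'']\qquad\text{and}\qquad\frac1n\mathbb E_{x\sim P}[\theta_x'\theta_x'^{\top}].\tag{17}$$

Differentiating the likelihood equation once and twice gives

$$\theta_x'=I^{-1}\nabla\ell(x),\qquad(I\theta_x'')_r=2\sum_i\big(\ell_{ri}(x)+I_{ri}\big)(\theta_x')^i+\sum_{i,j}\mathbb E[\ell_{rij}]\,(\theta_x')^i(\theta_x')^j.$$

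Averaging over $x$ shows that the quantities in (17) are $\beta/n$ and $I^{-1}/n$. Apply Fact 2. ∎

*Proof of Theorem 2.* We first show that

$$\liminf_{n\to\infty}\ \inf\ \Pr(T\le3n)>0,\tag{18}$$

where the infimum is over starting points and tie-breaking rules. Take a sequence along which this lower limit is attained. By compactness, we may assume that $P_0\to Q$, with support $S$. If $|S|=1$, then $T\le\tau_S$ and Lemma 5 applies.

Otherwise, choose a point mass $\delta_x$ in the closure of $\mathcal M_S$. Apply Lemma 4 at $\delta_x$, with $k=\lceil sn\rceil$ for a small fixed $s$. It gives an open neighbourhood $\mathcal V$ of $\delta_x$ from which $\Pr(T\le n)\ge1/2$ for all large $n$. The set $\mathcal V\cap\mathcal M_S$ is nonempty and open in $\mathcal M_S$. Since (4) is nondegenerate on $\mathbb R^{d_S}$, with positive probability it stays in a large ball until time $1$ and lies in this set at time $1$. Lemma 6 now gives (18).

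The function $P\mapsto P(\{x:\delta_x\in\mathcal M\})$ is continuous, and it is positive on $\mathcal M$ by Lemma 1(c). Hence, for each fixed $n$, $\Pr(T\le1)$ is bounded below uniformly in $P_0$. Together with (18), this gives $\Pr(T\le3n)\ge c_1$ for all $n$, all starting points and all rules, for some $c_1\in(0,1/2]$.

The same bound then holds conditionally on any past. Therefore

$$\Pr(T>k)\le(1-c_1)^{\lfloor k/(3n)\rfloor}\le2e^{-c_1k/(3n)}.\qquad∎$$

*Proof of Theorem 3.* We first construct $(Q_t)$. Let $Q\in\mathcal M_S$ with $|S|>1$. Let $\zeta_j$ be the exit time of (4) from the ball of radius $j$, and let $\zeta=\lim_j\zeta_j$. Lemma 6 and Theorem 2 give $\Pr(\zeta_j>t)\le2e^{-t/C}$, so $\zeta<\infty$ almost surely.

By the Taylor expansion in Lemma 6, the drift and variance rate of the coordinate $Q_t(x)$ at a point $P$ are the limits of $n\mathbb E[\hat P(x)-P(x)]$ and $n\mathbb E[(\hat P(x)-P(x))^2]$. By Lemma 2, they are bounded on all of $\mathcal M_S$. Hence $Q_t$ has a limit $Q_\zeta\in\mathcal M$ as $t\uparrow\zeta$. Since $\theta_t$ is unbounded, this limit is not in $\mathcal M_S$, so its support is a proper subset of $S$. The construction therefore ends after fewer than $|S|$ stages.

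We prove convergence by induction on $|S|$, for all convergent sequences of starting points and all tie-breaking rules at once. The case $|S|=1$ is Lemma 5.

For $|S|>1$, Lemma 6 gives convergence to $((Q_{t\wedge\zeta_j})_t,\zeta_j)$ for each large $j$. As $j\to\infty$, these pairs converge almost surely, uniformly in $t$, to $((Q_{t\wedge\zeta})_t,\zeta)$. Let $j$ grow sufficiently slowly with $n$. We obtain stopping times $\sigma_n$ such that

$$\big((P_{\lfloor nt\rfloor\wedge\sigma_n})_t,\ \sigma_n/n,\ P_{\sigma_n}\big)\Longrightarrow\big((Q_{t\wedge\zeta})_t,\ \zeta,\ Q_\zeta\big).$$

By Skorokhod's representation theorem, we may take this convergence to be almost sure. Given the past, the process after $\sigma_n$ is a recursive training process started at $P_{\sigma_n}\to Q_\zeta$. The induction hypothesis applies to it, because $Q_\zeta$ has smaller support. Joining the two parts of the path proves the joint convergence.

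Theorem 2 makes every power of $T/n$ uniformly integrable, so the moments converge. If $Q$ is not a point mass, then $T_*>0$ by continuity of the path. ∎

## Appendix E. Analysis of the applications

### E.1 Proof of Theorem 4

Let $\mathcal G$ be the generator of (4) on $\mathcal M_S$. For a tree of depth one, the score equation says that the mean of $\phi$ under $\pi_S(\tilde P)$ equals its mean under $\tilde P$. This is linear in $\tilde P$, so the drifts $\mathcal GP(x)$ of the coordinates satisfy $\sum_x\phi_x\,\mathcal GP(x)=0$. Also $\sum_x\mathcal GP(x)=0$.

On $S$, $\log P(x)$ is an affine function of $\phi_x$. Itô's formula therefore gives

$$\mathcal GH=-\sum_{x\in S}(1+\log P(x))\,\mathcal GP(x)-\frac12\sum_{i,j}I^{ij}\sum_{x\in S}\frac{\partial_iP(x)\,\partial_jP(x)}{P(x)}=-\frac{d_S}{2}.$$

By Dynkin's formula, $\mathbb EH(Q_{\zeta_j})=H(Q)-d_S\,\mathbb E\zeta_j/2$. Let $j\to\infty$, using that $H$ is bounded and continuous, and sum over the stages. Since $H(Q_{T_*})=0$, we obtain the identity. The bounds on $c(Q)$ follow from $1\le d(Q_t)\le d$ for $t<T_*$. ∎

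### E.2 Proof of Theorem 5

All constants in this subsection are absolute.

**The generator for two coins.** Tokens are $\pm1$. Each context is assigned one of two coins, and outcome $\pm1$ of coin $j$ has as its feature $\pm$ the $j$th unit vector. The coins have means $z_j=\tanh\theta_j$ and success probabilities $q_j=(1+z_j)/2$.

Let $B_j(x)$ be the number of tosses of coin $j$ in the text $x$, let $A_j(x)$ be the number of its successes, and let $\nu_j=\mathbb EB_j$. The ML estimate of $q_j$ is the ratio of the empirical means of $A_j$ and $B_j$. In the direction $\delta_x-P$, this ratio has first and second derivatives

$$\frac{A_j-q_jB_j}{\nu_j}\qquad\text{and}\qquad-\frac{2(A_j-q_jB_j)(B_j-\nu_j)}{\nu_j^2}.$$

The variables $A_j-q_jB_j$ are sums of martingale differences over the tosses. They are uncorrelated and have variances $q_j(1-q_j)\nu_j$. The score for $q_j$ is $(A_j-q_jB_j)/(q_j(1-q_j))$, so

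$$\mathbb E[(A_j-q_jB_j)B_j]=q_j(1-q_j)\,\frac{\partial\nu_j}{\partial q_j}.$$

Using (17) in the coordinates $q$, and then changing to $z$, we find

$$\mathcal G=\sum_{j=1}^2(1-z_j^2)\Big[\frac1{2\nu_j}\,\partial_j^2+\Big(\partial_j\frac1{\nu_j}\Big)\partial_j\Big],\qquad\partial_j=\frac{\partial}{\partial z_j}.\tag{19}$$

**The model.** Let $\kappa$ be a large integer. On $[-1,1]^2$, define

$$U=\cosh\kappa z_1+\cosh\kappa z_2,\qquad w_j=\frac{\cosh\kappa z_j}{U},\qquad t_j=\tanh\kappa z_j,\qquad f_j=\frac1{w_{3-j}+\kappa^{-3}}.$$

Then $1/2\le f_j\le\kappa^3$. The first and second derivatives of $w_j$ are $O(\kappa w_j)$ and $O(\kappa^2w_j)$, so those of $f_j$ are $O(\kappa^5)$.

Put $m=\kappa^{16}$ and $s=\kappa^{19}$. A text begins with $m$ tosses of each coin, with empirical means $\hat z=(\hat z_1,\hat z_2)$. It continues with $\lceil sf_1(\hat z)\rceil$ tosses of coin 1 and $\lceil sf_2(\hat z)\rceil$ tosses of coin 2, and then ends. Its length is at most $3\kappa^{22}$.

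We work in the box $|z_1|,|z_2|\le1/10$. Since $\mathbb E\|\hat z-z\|=O(m^{-1/2})$, we have $\mathbb Ef_j(\hat z)=f_j(z)+O(\kappa^{-3})$. The derivative $\partial_j\mathbb Ef_j(\hat z)$ is $m/2$ times the expected change in $f_j(\hat z)$ when one toss of coin $j$ is switched from $-1$ to $+1$. By the mean value theorem, it equals $\partial_jf_j(z)+O(\kappa^5m^{-1/2})$. The initial tosses and the rounding contribute $O(m)$ to $\nu_j$ and to $\partial_j\nu_j$. Hence

$$\nu_j/s=f_j+O(\kappa^{-3}),\qquad\partial_j\nu_j/s=\partial_jf_j+O(\kappa^{-3}).$$

Taking reciprocals, and using $\partial_jw_{3-j}=-\kappa w_1w_2t_j$, we get

$$\frac{s}{\nu_j}=w_{3-j}+O(\kappa^{-3}),\qquad\partial_j\frac{s}{\nu_j}=-\kappa w_1w_2t_j+O(\kappa^{-2}).\tag{20}$$

**A Lyapunov function.** Let $V=\sqrt U\,(1-z_1^2-z_2^2)$. In the box, using $z_jt_j\ge0$,

$$\frac{\partial_jV}{V}=\frac{\kappa w_jt_j}{2}+O(1),\qquad\frac{\partial_j^2V}{V}\le\kappa^2\Big(\frac{w_j}{2}-\frac{w_j^2t_j^2}{4}\Big)-2,\qquad\frac{|\partial_j^2V|}{V}=O(\kappa^2).$$

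Substitute these and (20) into (19). Since $0.99\le1-z_j^2\le1$ and $w_1+w_2=1$,

$$\frac{s\,\mathcal GV}{V}\le\kappa^2w_1w_2\Big(\frac12-0.99\cdot\frac58\sum_jw_jt_j^2+O(\kappa^{-1})\Big)-0.99+O(\kappa^{-1}).$$

Now

$$\sum_jw_jt_j^2=1-\sum_j\frac{1}{U\cosh\kappa z_j}\ge1-\frac2U.$$

If $U\ge100$, it follows that $\mathcal GV<0$ for large $\kappa$. If $U<100$, then $V\le10$ and $\mathcal GV\le C\kappa^2/s\le1$. So $\mathcal GV\le1$ throughout the box.

We have $V(0)=\sqrt2$, while $V\ge e^{\kappa/20}/2$ on the boundary of the box. The diffusion must leave the box before it collapses. Dynkin's formula therefore gives

$$c(Q)\ge\tfrac12e^{\kappa/20}-\sqrt2.$$

Taking $\kappa=\lfloor(L/3)^{1/22}\rfloor$ completes the proof. ∎
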